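# Learning Shallow Decision Trees with Large Domain in Single-Exponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Eiben, Ordyniak, Paesani and Szeider (IJCAI 23) proved that learning a decision tree (DT) of lowest depth is fixed-parameter tractable in the depth $d$ and the maximum difference $\delta$ of the data, even for unbounded domains. Their algorithm searches over entire trees and takes time doubly exponential in $d$, already for constant $\delta$.

We remove one exponential. For every fixed $\delta$, we learn a lowest-depth DT in time $2^{O(d^{\lfloor\delta/2\rfloor+2})}$ times an almost linear function of the input size, with no restriction on the domains. For arbitrary $\delta$, the first factor is at most $O(\delta)^{2^d}$. The key is a Helly-type theorem: if the data has no shallow DT, then a small subset of it has none. We also show that both bounds have the right form under the Exponential Time Hypothesis. The degree in the first must grow linearly with $\delta$, and the exponent in the second cannot be $o(2^d)$.

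## 1 Introduction

A decision tree of small depth justifies each of its predictions by a few threshold tests. Finding such a tree for given data is NP-hard, which has led to a study of the parameters that make it tractable. The two basic problems are MINIMUM DECISION TREE SIZE (DTS) and MINIMUM DECISION TREE DEPTH (DTD). They ask for a DT that classifies a set $E$ of examples and has size at most $s$ or depth at most $d$, respectively.

Ordyniak and Szeider [2021] showed that both problems are W[2]-hard for the solution size alone. They obtained fixed-parameter tractability (FPT) by adding the domain size $D_{\max}$ and the *maximum difference* $\delta$, the largest Hamming distance between a positive and a negative example. Eiben *et al.* [2023, Theorem 4] proved that $D_{\max}$ can be dropped. They solve DTS in time $2^{O(s^2\log s)}\delta^s\|E\|^{1+o(1)}$ and treat DTD by the same method with $s=\Theta(2^d)$.

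Later work has concentrated on size. Witness trees reduce the parameter dependence to $O(\delta D_{\max}s)^s$ [Komusiewicz *et al.*, 2023] and further to $(\delta D_{\max}\log s)^s$ [Staus *et al.*, 2025]. Tractability also extends to other models [Ordyniak *et al.*, 2026] and to few outliers [Gahlawat and Zehavi, 2024]. However, a DT of depth $d$ may need $2^d$ leaves even for $\delta=1$, as a single feature with alternating labels shows. Bounds exponential in the size are therefore doubly exponential in the depth. To our knowledge, no earlier FPT algorithm for $d+\delta$ avoids this on large domains.

Our main result does.

- DTD *can be solved in time $2^{O(d^{\lfloor\delta/2\rfloor+2})}\|E\|^{1+o(1)}$ for every fixed $\delta$, and in time $O(\delta)^{2^d}\|E\|^{1+o(1)}$ in general (Theorem 2).*

We complement it with two lower bounds under the Exponential Time Hypothesis (ETH). Table 1 gives an overview.

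- *For fixed $\delta$, the polynomial in the exponent must have degree at least $\delta/4-O(1)$ (Theorem 8).*
- *Time $\delta^{o(2^d)}\|E\|^{O(1)}$ is impossible, even for binary features (Theorem 9).*

| | Eiben *et al.* [2023] | this paper | impossible under ETH |
|---|---|---|---|
| $\delta$ fixed | $2^{O(d4^d)}$ | $2^{O(d^{\lfloor\delta/2\rfloor+2})}$ | $2^{O(d^{\delta/4-3})}$ for $\delta\ge13$ |
| $\delta$ arbitrary | $2^{O(d4^d)}\delta^{O(2^d)}$ | $O(\delta)^{2^d}$ | $\delta^{o(2^d)}$ |

Table 1: Running times for DTD, without polynomial factors in $\|E\|$.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $\beta(d,k)=\sum_{i=1}^{k}\binom di$. Then $\beta(d,k)\le\min\{2^d,d^k\}$ for $k\ge1$, and Pascal's rule gives
$$\beta(d,k+1)=\beta(d-1,k+1)+\beta(d-1,k)+1. \tag{1}$$

ETH states that, for some $\varepsilon>0$, 3-SAT with $n$ variables cannot be solved in time $O(2^{\varepsilon n})$. It implies the analogous statement for 3-COLOURING with $n$ vertices [Impagliazzo *et al.*, 2001].

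### 2.1 Classification Problems

An *example* assigns an integer to each of finitely many *features*. A *classification instance* (CI) $E$ consists of disjoint sets of *positive* and *negative* examples over the same features. Its encoding length is $\|E\|$. A set of examples is *uniform* if all its members have the same label. Throughout, $\delta$ is the largest number of features on which a positive and a negative example of $E$ differ.

### 2.2 Decision Trees

Each inner node of a DT carries a *test* $f\le\lambda$. Examples satisfying the test go left, and the others go right. Each leaf carries a label. A DT *for* $X$ sends every example of $X$ to a leaf with that example's label. We write $X[f\le\lambda]$ and $X[f>\lambda]$ for the two sides of a test.

The *depth* of a DT is the largest number of tests on a root-to-leaf path. (Eiben *et al.* also count the leaf.) Let $\mathit{dep}(X)$ be the least depth of a DT for $X$. It does not increase when passing to a subset.

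MINIMUM DECISION TREE DEPTH (DTD)
*Input:* A CI $E$ and an integer $d$.
*Task:* If $\mathit{dep}(E)\le d$, output a DT for $E$ of depth $\mathit{dep}(E)$. Otherwise output `nil`.

A *$d$-obstruction* is an inclusion-minimal set $Y$ of examples with $\mathit{dep}(Y)>d$.

**Observation 1.** *At most $\delta|Y|$ features are non-constant on a non-uniform set $Y\subseteq E$.*

*Proof.* Connect $Y$ by a spanning tree whose edges join examples with opposite labels. Every non-constant feature changes along some edge, and each edge accounts for at most $\delta$ features. ∎

## 3 FPT-algorithm

In this section we prove our main result.

**Theorem 2.** DTD *can be solved in time*
$$\min\left\{O(\delta)^{2^d},\ O(\delta^2)^{\beta(d,\lfloor\delta/2\rfloor+2)}\right\}\cdot\|E\|^{1+o(1)}.$$

Algorithm 1 builds the tree from the root and finds thresholds by binary search, as in [Ordyniak and Szeider, 2021; Kobourov *et al.*, 2023]. It takes the candidates for the root feature from an obstruction. The idea of obtaining candidate features from a few examples comes from the pool sets of Eiben *et al.* [2023]. A pool set refutes one pattern for the whole tree, whereas an obstruction refutes all trees of a given depth.

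**Algorithm 1** Finding a DT of minimum depth.

```
function MINDEPTH(X, d)
1  if X is uniform then return a leaf with its label
2  if d = 0 then return nil
3  T ← MINDEPTH(X, d−1); if T ≠ nil then return T
4  Y ← a (d−1)-obstruction in X, using Lemma 3
5  for every feature f that is non-constant on Y do
6      by binary search, find the largest value λ of f in X
           such that T_L ← MINDEPTH(X[f ≤ λ], d−1) is not nil
7      if λ exists and T_R ← MINDEPTH(X[f > λ], d−1) is not nil
8          then return the DT with root f ≤ λ and subtrees T_L, T_R
9  return nil
```

Line 4 uses a standard method for extracting minimal unsatisfiable subsets [Hemery *et al.*, 2006].

**Lemma 3.** *If $\mathit{dep}(X)>j$, then a $j$-obstruction $Y\subseteq X$ can be found with $O(|Y|\log|X|)$ queries "$\mathit{dep}(X')\le j$?" for sets $X'\subseteq X$.*

*Proof.* Start with $Y=\emptyset$ and a list $e_1,e_2,\dots$ of $X$. By binary search, find the least $i\ge0$ with $\mathit{dep}(Y\cup\{e_1,\dots,e_i\})>j$. If $i=0$, stop. Otherwise add $e_i$ to $Y$ and repeat with the list $e_1,\dots,e_{i-1}$. All later additions come from this shorter list, so the minimality of $i$ makes $e_i$ indispensable in the final set. ∎

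The running time thus depends on how large an obstruction can be.

### 3.1 Bounding the Obstructions

Let $k\ge-1$ and $w\ge1$. A set $X$ of examples is *$(k,w)$-sparse* if its features can be divided into a set $P$ of *open* features and a set of *closed* features such that:

- closed features are non-negative on $X$;
- every example has at most $w-|P|$ non-zero closed features;
- for one of the two labels, every example with that label has at most $k$ non-zero closed features.

Subsets inherit this property. Moreover, if $k\ge0$ and $f$ is closed, then $X[f>0]$ is $(k-1,w)$-sparse, as one sees by declaring $f$ open.

The next theorem is our main technical contribution. In the terminology of Bousquet *et al.* [2020], it bounds a dual Helly number.

**Theorem 4.** *Every $(k,w)$-sparse $d$-obstruction has fewer than $4(128w)^{\beta(d,k+1)}$ examples.*

We first show that the theorem applies to our instances.

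**Lemma 5.** *Let $E$ be a non-uniform CI, and let $(k,w)$ be $(\delta,2\delta)$ or $(\lfloor\delta/2\rfloor,\delta^2+3\delta)$. The features can be re-encoded so that $E$ becomes $(k,w)$-sparse and $\mathit{dep}(X)$ is unchanged for all $X\subseteq E$.*

*Proof.* Fix a positive and a negative example, and let $P_0$ be the set of at most $\delta$ features on which they differ. Translate every other feature so that both examples have value $0$. Every example has the opposite label to one of the two, so it has at most $\delta$ non-zero features outside $P_0$. For the first pair $(k,w)$, take $P=P_0$.

For the second pair, start with $P=P_0$ and perform the following step up to $\delta+1$ times. If some positive example $e_i$ has more than $\delta/2$ non-zero features outside $P$, add the set $A_i$ of these features to $P$. In the end $|P|\le\delta^2+2\delta$.

If the process ends early, all positive examples have at most $\delta/2$ non-zero features outside $P$. Otherwise, every negative example $e$ is zero on one of the $\delta+1$ disjoint sets $A_i$. Then $e$ differs from $e_i$ on all of $A_i$ and on all its own non-zero features outside $P$. Hence it has fewer than $\delta/2$ of the latter.

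Finally, replace each $f\notin P$ by the two features $\max(f,0)$ and $\max(-f,0)$. This preserves both the numbers of non-zero features and the bipartitions that tests can induce. ∎

The idea behind Theorem 4 is as follows. A large obstruction provides many trees, each of which errs on a single example. If many of them share their root feature, we test that feature at the median threshold. If no root feature is frequent, we postpone the root test and continue on its zero side. A postponed test is carried out once its feature becomes frequent among the remaining trees. Induction on $k$ shows that its non-zero side can still be classified within the remaining depth.

Formally, a *$(j,t)$-plan* is a pair $(Z,T)$, where $Z$ is a set of at most $t$ closed features and $T$ is a DT of depth at most $j$. The plan *skips* an example that is non-zero on some feature of $Z$. It *fails* on an example that it does not skip and that $T$ misclassifies. A *$(j,t)$-family* for $X$ is a list of $(j,t)$-plans such that, for each example of $X$, at most one plan fails on it. We call $X$ *$j$-light* if $\mathit{dep}(X[f>0])\le j$ for every closed feature $f$.

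Fix $k\ge0$ and $w$, put $B=128w$, and define
$$q_j=4B^{\beta(j,k)},\qquad r_j=8wq_{j-1}\ \ (j\ge1),\qquad r_0=32w,\qquad M(j,t)=4B^{\beta(j,k+1)}r_j^{\,t}.$$
The sequence $r_j$ is non-decreasing, and $M(j,0)\ge q_j$. By (1), for $j\ge1$,
$$M(j,t)=4r_j^{\,t+1}M(j-1,0). \tag{2}$$

**Lemma 6.** *Assume Theorem 4 for $k-1$. Let $X$ be $(k,w)$-sparse, and suppose that $t=0$ or $X$ is $j$-light. If $X$ has a $(j,t)$-family with $m\ge M(j,t)$ plans, then $\mathit{dep}(X)\le j+t$.*

*Proof.* We use induction on $j$ and write $r=r_j$. We may assume $X\neq\emptyset$, so $|P|\le w$. If $j\ge1$, we may also assume that every tree has a test at its root, by adding a redundant one.

*Extracting a common core.* This step follows the familiar argument for sunflowers [Erdős and Rado, 1960]. The *marks* of a plan $(Z,T)$ are the elements of $Z$ and, if $j\ge1$, a symbol $f^*$ for the root feature $f$ of $T$. Choose an inclusion-maximal set $S$ of marks such that at least $m/r^{|S|}$ plans carry all of $S$. Keep exactly the plans that carry all of $S$, and let $m'$ be their number. By maximality, every mark outside $S$ is carried by fewer than $m'/r$ of them.

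Let $Z_0$ be the set of unstarred marks in $S$, let $a=|Z_0|\le t$, and let $X'$ be the set of examples of $X$ that are zero on $Z_0$. Deleting $Z_0$ from all plans gives a $(j,t-a)$-family for $X'$. It suffices to show
$$\mathit{dep}(X')\le j+t-a. \tag{3}$$
Indeed, we can then test $f\le0$ for the features $f\in Z_0$ one after another. If $a>0$, then $X$ is $j$-light, so each right side needs depth at most $j$. The total depth is at most $j+t$.

*The base case.* Let $j=0$. Then $m'\ge M(0,t)/r^t=4$. If $X'$ contained two examples with opposite labels, each plan would skip or fail on one of them. At most $2(wm'/r+1)=m'/16+2<m'$ plans do so. Hence $X'$ is uniform, and (3) holds.

*Removing the roots.* Let $j\ge1$. We distinguish two cases.

Case 1: $S$ contains a mark $f^*$. It contains only one starred mark, so $|S|=a+1$. Let $\lambda$ be a median of the root thresholds. For $X''=X'[f\le\lambda]$, keep the plans with root threshold at least $\lambda$ and replace each tree by its left subtree. For $X''=X'[f>\lambda]$, keep those with root threshold at most $\lambda$ and take right subtrees. Put $t'=t-a$.

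Case 2: $S$ contains no starred mark, so $|S|=a$. Discard the at most $wm'/r\le m'/2$ plans whose root feature is open. In every other plan, add the root feature to $Z$ and replace the tree by the subtree to which the value $0$ is sent. Put $X''=X'$ and $t'=t-a+1$.

These operations create no new failures on $X''$. So for each $X''$ we obtain a $(j-1,t')$-family of at least $m'/2$ plans, in which every closed feature belongs to at most $2m'/r$ of the sets $Z$. In both cases (2) gives $m'\ge4r^{t'}M(j-1,0)$. Consequently,
$$m'/2\ge M(j-1,t')\qquad\text{and}\qquad m'\ge4q_{j-1}.$$

*Restoring lightness.* We claim that $X''$ is $(j-1)$-light. Otherwise, for some closed feature $g$, the set $X''[g>0]$ contains a $(j-1)$-obstruction $Y$. As $Y$ is $(k-1,w)$-sparse, we have $|Y|<q_{j-1}$. The number of plans that skip or fail on an example of $Y$ is therefore less than
$$q_{j-1}\left(\frac{2wm'}{r}+1\right)=\frac{m'}4+q_{j-1}\le\frac{m'}2 .$$
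So the tree of some plan classifies all of $Y$ with depth at most $j-1$, a contradiction.

The induction hypothesis now yields $\mathit{dep}(X'')\le j-1+t'$. In Case 2, this is (3). In Case 1, we obtain (3) by joining the two trees under the root $f\le\lambda$. ∎

*Proof of Theorem 4.* We use induction on $k$. A $(-1,w)$-sparse set is uniform and hence not an obstruction. Let $k\ge0$, and let $X$ be a $(k,w)$-sparse $d$-obstruction. For each $e\in X$, choose a DT $T_e$ for $X\setminus\{e\}$ of depth at most $d$. The plans $(\emptyset,T_e)$ form a $(d,0)$-family for $X$. Since $\mathit{dep}(X)>d$, Lemma 6 gives $|X|<M(d,0)$. ∎

We can now complete the analysis of the algorithm.

*Proof of Theorem 2.* We prove correctness by induction on $d$. If Line 4 is reached, then $\mathit{dep}(X)\ge d$, so any tree returned in Line 8 is optimal. Suppose that $X$ has a DT of depth $d$ with root $f\le\lambda_0$. This test splits $Y$, because neither subtree can classify $Y$. Hence $f$ is considered in Line 5, and we may take $\lambda_0$ to be a value of $f$ in $X$. Line 6 finds some $\lambda\ge\lambda_0$. Then $X[f>\lambda]\subseteq X[f>\lambda_0]$, so Line 7 succeeds.

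For the running time, let $E$ be non-uniform and $n=|E|$. Take either pair $(k,w)$ from Lemma 5 and put $B=128w\ge\delta$. By Observation 1, Lemma 3 and Theorem 4, a call with depth bound $j\ge1$ makes at most $CB^{1+\beta(j-1,k+1)}\log n$ recursive calls, for an absolute constant $C$. Each has depth bound $j-1$. By (1), the total number of calls is at most
$$(d+1)\,(C\log n)^d\,B^{\beta(d,k+2)}.$$
The remaining work is $O(\|E\|\log\|E\|)$ per call.

Now $(\log n)^d\le2^{d^2/2+(\log\log n)^2/2}=2^{d^2/2}n^{o(1)}$ and $\beta(d,k+2)\ge d(d+1)/2$. The total time is therefore $O(w)^{\beta(d,k+2)}\|E\|^{1+o(1)}$. The two choices of $(k,w)$ give the two bounds. ∎

The improvement carries over to the depth problem with outliers of Gahlawat and Zehavi [2024].

**Corollary 7.** *For $d\ge1$, a DT of depth at most $d$ that misclassifies at most $t$ examples can be found, if one exists, in time $(2\delta)^{O((t+1)\beta(d,\lfloor\delta/2\rfloor+2))}\|E\|^{1+o(1)}$.*

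*Proof.* Run Algorithm 1. If it fails, compute a $d$-obstruction. Every solution misclassifies one of its examples, so we branch on which one to delete, up to $t$ times. Theorem 4 and Lemma 5 bound the branching factor. ∎

## 4 Lower Bounds

It is natural to ask whether $\delta$ can be removed from the degree in Theorem 2. Our first lower bound rules this out.

**Theorem 8.** *Assume ETH and fix $k\ge2$. Then* DTD *cannot be solved in time $2^{o((d/\log d)^k)}\|E\|^{O(1)}$ on CIs with $\delta\le4k+5$.*

When $\delta$ may grow, the doubly exponential bound is optimal up to a constant factor in the exponent.

**Theorem 9.** *Assuming ETH,* DTD *cannot be solved in time $\delta^{o(2^d)}\|E\|^{O(1)}$, even on CIs with binary features and $\delta\le d^2$.*

The proofs are given in Sections 5 and 6. Both use an intermediate problem that extends the encoding of HITTING SET by Ordyniak and Szeider [2021].

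A *board* $\Omega$ is a finite set of *items* $(\omega,D)$. Here $\omega$ is a vector of feature values, and the *demand* $D$ is a non-empty set of objects called *coupons*. A *cover* of a set of items is a set of coupons that meets all their demands. After a sequence of tests and answers, an item is *alive* if its vector agrees with all answers.

The *cost* of $\Omega$ is the least $d$ for which there is a tree of tests such that, at every leaf of depth $q$, the alive items have a cover $H$ with $q+|H|\le d$. A test on a binary feature simply asks for its value.

The CI $E(\Omega)$ has one additional binary feature per coupon. Each item $(\omega,D)$ gives two examples that extend $\omega$. The negative one has all coupons equal to $0$, and the positive one has exactly the coupons of $D$ equal to $1$.

**Lemma 10.** *The cost of $\Omega$ equals $\mathit{dep}(E(\Omega))$.*

*Proof.* Given a tree for $\Omega$, test at each leaf the coupons of its cover, and answer "positive" exactly if one of them is $1$.

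Conversely, take a DT for $E(\Omega)$ and bypass every coupon test by following the value $0$. For a remaining leaf, let $H$ be the set of coupons tested on its original path. If $H$ missed the demand of an alive item, both examples of that item would reach this leaf. So $H$ is a cover. ∎

## 5 Proof of Theorem 8

We build boards that become cheaper when any one of many disjoint parts is deleted. Each round of the construction raises the number of these parts to a large power and adds only a constant to $\delta$.

An *$(N,m,\sigma,\gamma)$-gadget* is a board with $N$ disjoint sets of items, called *slots*, that satisfies the following.

- **(G1)** Deleting any one slot leaves a board of cost at most $m$.
- **(G2)** An adversary can answer any sequence of tests so that, after any number $q$ of them:
  - some item is alive;
  - $q+|H|\ge m+\sigma$ for every cover $H$ of the alive items;
  - $q+|H|\ge m-\gamma$ for every cover $H$ of the alive items outside the slots.

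In particular, (G2) implies that the cost is at least $m+\sigma$.

### 5.1 Lifting a Gadget

Let $t,\ell,\sigma$ be positive integers with $2^\ell\ge2t+1$, and put $R=2\sigma$. Let $G$ be an $(N,m,4\sigma,\gamma)$-gadget with $\gamma\geq0$,
$$m\ge3tR\qquad\text{and}\qquad\gamma':=\gamma+2\ell+2\le\sigma.$$
Let $U$ be the disjoint union of non-empty sets $U_1,\dots,U_t$, with $|U|<N$, and let $S_1,\dots,S_M\subseteq U$. A *transversal* $x$ chooses one element $x_a$ from each $U_a$. Reserve distinct slots $G_u$ for $u\in U\cup\{\bot\}$, and put $m'=m+5tR+\ell$. We construct a board $G'$.

*Features.* A *clock value* is a $t$-digit number $c=(c_1,\dots,c_t)$ in base $2^R$, with $c_1$ most significant. It *stops at $a$* if $c_a$ is its first digit divisible by $2^\ell$, and it *runs* if there is no such digit. At least $2^{tR}(1-t2^{-\ell})\ge2^{tR-1}$ clock values run.

We add a feature $f$ whose values are the pairs $(c,v)$ with $v\in[M]$, in lexicographic order. For every $u\in U$, we also add $R$ binary features, the *pieces* of $u$. They are $0$ unless stated otherwise.

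*Coupons.* We add the following disjoint sets of new coupons:

- for $a\in[t]$, a set $Q_a$ of size $m'-(2a-1)R$;
- for every clock value $c$, a set $K_c$, of size $(4t-a)R$ if $c$ stops at $a$ and of size $3tR$ if $c$ runs.

*Items.* Let $p$ be a piece of an element of $U_a$. For a set $\Omega$ of items, $p\cdot\Omega$ consists of all items obtained from an item of $\Omega$ by setting $p=1$ and adding one coupon of $Q_a$ to its demand.

For $S\subseteq U$, obtain $G(S,c)$ from $G$ in two steps. First, for each $u\in S$, replace $G_u$ by the union of the sets $p\cdot G_u$ over the pieces $p$ of $u$. Second, add the items $(\omega,\{\kappa\})$ for all vectors $\omega$ of $G$ and all $\kappa\in K_c$.

The items of $G'$ with $f=(c,v)$ are:

- those of $G(S_v,c)$, if $c$ runs;
- those of $G(U_a,c)$ and of $p\cdot G(U_a,c)$ for all pieces $p$ of elements of $U_a$, if $c$ stops at $a$.

*Slot $v$* of $G'$ consists of the copies of $G_\bot$ at the values $(c,v)$ with $c$ running.

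**Lemma 11.** *Let $x$ be a transversal and $V\subseteq[M]$. Suppose that $[M]$ splits into at most $2^\ell$ intervals $I$, each with $I\subseteq V$ or with some $x_a\in\bigcap_{v\in I}S_v$. Then deleting the slots $v\in V$ from $G'$ leaves cost at most $m'$.*

*Proof.* For $a=1,\dots,t$, test the pieces of $x_a$ and then determine $c_a$ by $R$ tests on $f$. If a piece of $x_a$ is $1$, we have made at most $(2a-1)R$ tests, and $Q_a$ is a cover.

If $c$ turns out to stop at $a$, test no further pieces and determine the remaining digits. No copy of $G_{x_a}$ is alive. Use the tree for $G\setminus G_{x_a}$ from (G1), adding $K_c$ to its covers. The total is at most $2aR+(t-a)R+m+(4t-a)R\le m'$.

If $c$ runs, find the interval containing $v$ with $\ell$ tests. Then $G_\bot$ or some $G_{x_a}$ has no alive copy, and we finish in the same way. The total is at most $2tR+\ell+m+3tR=m'$. ∎

**Lemma 12.** *If no transversal meets all of $S_1,\dots,S_M$, then $G'$ satisfies (G2) with the parameters $m',\sigma,\gamma'$.*

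*Proof.* We first describe the adversary. It passes tests on features of $G$ to the adversary of $G$. It answers $0$ for pieces, with one exception given below, and answers repeated tests consistently. An element of $U$ is *paid* once all its pieces have been answered $0$.

For $f$, it maintains a set $\Gamma$ of clock values such that all pairs $(c,v)$ with $\min\Gamma\le c\le\max\Gamma$ agree with its answers. Initially, $\Gamma$ consists of $2^{tR-1}$ running values. While $|\Gamma|\ge2$, any test on $f$ leaves the entire range of the lower half or of the upper half of $\Gamma$ on one side. The adversary chooses that side and keeps that half. There are three further rules.

1. For $a\in[t]$, consider the moment after test number $aR-\ell-2$ on $f$. If the adversary has not stopped yet and no element of $U_a$ is paid, it *stops at $a$*. At this moment $|\Gamma|=2^{(t-a)R+\ell+1}$, so $\Gamma$ has at least $2^{\ell+1}$ distinct prefixes of length $a$. Round the last digit of the largest prefix down to a multiple of $2^\ell$. The result lies strictly between the smallest and the largest prefix. Replace $\Gamma$ by its $2^{(t-a)R}$ extensions, all of which stop at $a$.
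2. After a stop at $a$, the first test that would make an element of $U_a$ paid is answered $1$.
3. Once $\Gamma=\{c\}$, the adversary fixes some $v$ and answers all later tests on $f$ according to $(c,v)$. If possible, it chooses $v$ so that $S_v$ contains no paid element.

For $c\in\Gamma$, an alive vector of $G$ gives alive items of $G'$ for the coupons of $K_c$. So some item is always alive.

Suppose that $q$ tests have been made, $q_G$ of them on features of $G$. Let $H$ cover the alive items outside the slots of $G'$, and let $H_G$ be the set of coupons of $G$ in $H$. We go through the possible cases.

Assume first that Rule 2 has produced an answer $1$ and that $Q_a\subseteq H$. At least $aR$ pieces have been tested, and $f$ has been tested at least $aR-\ell-2$ times. Hence $q+|H|\ge m'+R-\ell-2\ge m'+\sigma$.

Otherwise, either no piece was answered $1$, or the coupon added by the operation $p\,\cdot$ can be chosen outside $H$. In both situations, $H$ contains $K_c$ for all $c\in\Gamma$, and $H_G$ covers the alive items of $G$ outside its slots. Thus $q_G+|H_G|\ge m-\gamma$. This settles two more cases.

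- If $H$ contains some $Q_b$, then $q+|H|\ge m-\gamma+m'-2tR\ge m'+\sigma$.
- If $|\Gamma|\ge2$, then $q+|H|\ge m-\gamma+6tR\ge m'+\sigma$.

So assume that $H$ contains no $Q_b$ and that $\Gamma=\{c\}$. Then $f$ has been tested at least $tR-\ell-2$ times. Let $a$ be the index of the stop, with $a=t$ if there was none. Let $\pi$ be the number of elements all of whose pieces have been tested. Adding up the tests and coupons gives
$$q+|H|\ \ge\ m'+(q_G+|H_G|-m)+(\pi-a)R-2\ell-2. \tag{4}$$

We also use the following fact: if $u\in U$ is unpaid, then $H_G$ covers the alive items of $G_u$. Indeed, if $G_u$ was replaced, consider its copies for a piece of $u$ that was not answered $0$, with the added coupons chosen outside $H$. The unreserved slots of $G$ are covered as well.

- Suppose $\pi>a$. Then (4) gives $q+|H|\ge m'+R-\gamma'\ge m'+\sigma$.
- Suppose $\pi\le a$ and the adversary has stopped. Each of $U_1,\dots,U_{a-1}$ has a paid element, so $\pi\ge a-1$. No element of $U_a$ is paid, since Rule 2 would then force $\pi\ge a+1$. Only the slots $G_u$ with $u\in U_a$ were replaced, and the copies of $G_\bot$ at $c$ belong to no slot of $G'$. Thus $H_G$ covers all alive items of $G$. Now (4) gives $q+|H|\ge m'+4\sigma-R-2\ell-2\ge m'+\sigma$.
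- Suppose $\pi\le a$ and the adversary has not stopped. Then $\pi=t$, and (4) gives $q+|H|\ge m'-\gamma'$. The paid elements form a transversal and were all paid before $v$ was chosen, so $S_v$ contains none of them. If $H$ also covers the alive slot items of $G'$, then $H_G$ covers all alive items of $G$. In that case (4) gives $q+|H|\ge m'+4\sigma-2\ell-2\ge m'+\sigma$. ∎

### 5.2 The Reduction

*Proof of Theorem 8.* Let $\varphi$ be a 3-CNF formula with $n$ variables and at most $8n^3$ clauses. Let $t$ be the least even integer with $t(t/2)^{k-1}\ge n$. We may assume $t\ge6$. Put
$$\ell=\lceil\log_2(8n^3)\rceil,\qquad b_i=2^{(t/2)^i},\qquad \gamma_i=i(2\ell+2),\qquad \sigma_i=4^{k-i}k(2\ell+2).$$
For $i=0,\dots,k-1$, we build an $(N_i,m_i,\sigma_i,\gamma_i)$-gadget $G^i$ with $N_i>tb_i$ and $m_i\ge2t\sigma_0$. Such a gadget meets the requirements of Subsection 5.1 for $\sigma=\sigma_{i+1}$.

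The gadget $G^0$ has no features. Its coupons and demands are the vertices and edges of $\sigma_0$ disjoint cycles of length $4t+1$. Number the edges along each cycle from $1$ to $4t+1$. For each of the $2t+1$ odd numbers, the edges with that number form a slot. Covering one cycle takes $2t+1$ vertices, and $2t$ suffice after deleting an edge. The even edges alone need $2t$. So $G^0$ is a gadget with $m_0=2t\sigma_0$.

For $i\le k-2$, we obtain $G^{i+1}$ by lifting $G^i$ with $U_a=\{a\}\times[b_i]$ and the sets
$$S_v=\{(a,u)\in U: u\ne v_a\}\qquad\text{for }v\in[b_i]^t,$$
in lexicographic order. A transversal $x$, viewed as an element of $[b_i]^t$, misses $S_x$. So Lemma 12 gives (G2). The indices $v<x$ that first differ from $x$ in position $a$ form an interval, and all their sets contain $(a,x_a)$. The same holds for $v>x$. This gives at most $2t+1$ intervals, so Lemma 11 with $V=\{x\}$ gives (G1). Finally, $N_{i+1}=b_i^t=b_{i+1}^2>tb_{i+1}$.

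The last lifting encodes $\varphi$ by the usual grouping of variables, as in [Pătraşcu and Williams, 2010]. Split the variables into $t$ blocks of size at most $(t/2)^{k-1}$. Let $U_a$ be the set of assignments to block $a$, and let $S_v$ be the set of block assignments that satisfy clause $v$. Lift $G^{k-1}$ to a board $G^k$, and let $d$ be the resulting value $m'$.

If $\varphi$ is satisfiable, Lemma 11 with singleton intervals and $V=\emptyset$ shows that $G^k$ has cost at most $d$. Otherwise, Lemma 12 shows that its cost exceeds $d$. By Lemma 10, $(E(G^k),d)$ is equivalent to $\varphi$.

To bound $\delta$, note that slot items always have no non-zero piece and a demand of size $2$. A lifting applies the operation $p\,\cdot$ at most twice to a slot item and at most once to any other item. By induction, the items of $G^i$ have at most $i+1$ non-zero pieces and demands of size at most $i+3$. Together with the $k$ features $f$, this gives
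$$\delta\le k+2(k+1)+(k+3)=4k+5.$$

For fixed $k$, we have $n=\Theta(t^k)$ and $d=\Theta(t\log t)$. Each lifting multiplies the number of items by at most $2^{tR}M|U|d^{O(1)}$. So the CI can be built in time $2^{O(t^{k-1}+t\log t)}=2^{o(n)}$. Since $(d/\log d)^k=\Theta(n)$, an algorithm with the stated running time would decide $\varphi$ in time $2^{o(n)}$. ∎

## 6 Proof of Theorem 9

Fix $c\ge2$. We are given a graph with $\nu$ vertices, partitioned into $V_1,\dots,V_c$, and seek a clique with one vertex in each class. We may assume that $\nu$ is large and that any two classes are joined by an edge.

Put $\ell=\lceil2\log_2c\rceil$. For an integer $m$, let $L=2^m$, $h=m+\ell+2$ and $d=2c+h$. Choose the least $m$ with $d^L\ge\nu^2$. Minimality gives $(d-1)^{L/2}<\nu^2$, and hence $d^L\le\nu^8$.

*Words and checks.* A *word* is a string over $[d]$ of length $1,\dots,L$. It is *full* if its length is $L$, and *inner* otherwise. The empty string is $\epsilon$. A word is *$\rho$-near* a set $P$ if it extends a member of $P\cup\{\epsilon\}$ by between $1$ and $\rho$ letters.

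A *check* is a set $J\subseteq[c]$ of size one or two. Fix a surjection $x\mapsto T_J(x)$ from the full words onto the cliques that consist of one vertex from each $V_a$ with $a\in J$. For inner words, put $T_J(x)=\{x\}$.

A set $P$ is *$J$-admissible* if it can be built from $\emptyset$ in rounds $r=h-1,\dots,0$ as follows. In round $r$ we add either nothing, or one element of $T_J(x)$ for a word $x$ that is $2^r$-near the current set. The *frontier* of $P$ is
$$F(J,P)=\{x: x\text{ is }1\text{-near }P\text{ and }T_J(x)\cap P=\emptyset\}.$$
It contains a word of length one, since $|P|\le h<d$.

*The board.* All features of our board $\Omega$ are binary, and we identify a vector with its set of ones. The features are the vertices, the inner words, *selectors* $s_a,s'_a$ for $a\in[c]$, and $\ell$ *address bits*. Put $A_{\{a\}}=\{s_a\}$, and give the checks $J$ of size two distinct sets $A_J$ of address bits.

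The coupons are one new object for each word (denoted by that word), the objects $*,y_1,\dots,y_d$, and disjoint sets $K_{\{a\}}$ and $K'_a$ with
$$|K_{\{a\}}|=d-2a-m-2>0,\qquad |K'_a|=d-2a-1.$$
For $|J|=2$, put $K_J=\emptyset$. The items are as follows.

- For each check $J$ and each $J$-admissible $P$, the vector $A_J\cup P$ occurs with the demand $F(J,P)$ and with each demand $\{\kappa\}$ for $\kappa\in K_J$. If $P$ contains a vertex, let $a$ be the largest index with $P\cap V_a\ne\emptyset$. In that case, each of these demands $D$ is replaced by all demands $D\cup\{y_i\}$ with $i\le d-2a+1$.
- For $a\in[c]$, the vector $\{s_a,s'_a\}$ occurs with each demand $\{\kappa\}$ for $\kappa\in K'_a$. The vector $\{s'_a\}$ occurs with the demand $\{*\}$.

**Lemma 13.** *If there is a clique $z_1,\dots,z_c$ with $z_a\in V_a$, then $\Omega$ has cost at most $d$.*

*Proof.* For $a=1,\dots,c$, test $z_a$ and then $s_a$. If $z_a=1$, the coupons $y_1,\dots,y_{d-2a+1}$ form a cover. If $s_a=1$, test $s'_a$. For the answer $1$, the set $K'_a$ is a cover. For the answer $0$, we know that $J=\{a\}$. If all $2c$ answers are $0$, read the address bits to find $J$. If they name no check, $\{*\}$ is a cover.

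Once $J$ is known, choose a full word $x$ with $T_J(x)=\{z_a:a\in J\}$, and let $x_i$ be its prefix of length $i$. Starting from $(0,L)$, maintain indices $i<j$ such that $x_i\in P\cup\{\epsilon\}$ and $T_J(x_j)\cap P=\emptyset$ for all alive $P$. Testing $x_{(i+j)/2}$ halves $j-i$. After $m$ tests we have $j=i+1$, so $x_j\in F(J,P)$ for all alive $P$.

For $J=\{a\}$, use the cover $\{x_j\}\cup K_J$. For $|J|=2$, use $\{x_j,*\}$. In both cases the tests and coupons add up to $d$. ∎

**Lemma 14.** *If there is no such clique, then $\Omega$ has cost greater than $d$.*

*Proof.* Suppose that some tree has cost at most $d$. Call step $2a-1$ *regular* if it tests a vertex $z_a\in V_a$, and call step $2a$ *regular* if it tests $s_a$ or $s'_a$. Starting at the root, answer $0$ as long as the steps are regular. Let $j\le2c$ be the number of these steps. We extend this path to a leaf, whose depth and cover we denote by $q$ and $H$.

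*Case 1: $j=2a-1$.* Follow the vector $\{s_a,s'_a\}$, so that $K'_a\subseteq H$.

Either $s_a$ is tested, or the vector $\{s'_a\}$ is alive and $*\in H$. This contributes one further test or coupon. If $s'_a$ is tested, then this test and the irregular step $2a$ contribute two more. Otherwise, the vector $\{s_a\}$ is alive, and $H$ contains a word and a coupon of $K_{\{a\}}$. Altogether,
$$q+|H|\ge(2a-1)+(d-2a-1)+3>d,$$
a contradiction.

*Case 2: $j$ is even.* If $j=2a-2<2c$, put $J=\{a\}$. If $j=2c$, put $J=\{a,a'\}$, where $z_a$ and $z_{a'}$ are non-adjacent. Let $Z$ be the set of vertices tested so far. In both situations, we can fix an element $\mathit{rep}(x)\in T_J(x)\setminus Z$ for every word $x$.

We use the radius-halving strategy known from Ehrenfeucht–Fraïssé games [Libkin, 2004]. A *probe* is a test on an inner word or on a vertex of $\bigcup_{a\in J}V_a\setminus Z$. All other tests are answered according to $A_J$. Start with $P=\emptyset$, and number the probes $r=h-1,h-2,\dots$. A feature probed before keeps its value. A new feature gets the value $1$ and joins $P$ exactly if $r\ge0$ and it belongs to $T_J(x)$ for some word $x$ that is $2^r$-near $P$.

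On reaching the leaf, we additionally probe $\mathit{rep}(x)$ for every word $x\in H$. The final set $P$ is $J$-admissible, and $A_J\cup P$ reaches the leaf.

We claim that $H$ meets $F(J,P)$ and contains $K_J$. This is clear if $P$ contains no vertex. Otherwise, let $b$ be the largest index with $P\cap V_b\neq\emptyset$. It suffices to show that $H$ contains at most $d-2b$ of the coupons $y_i$. This holds if $q\ge2b$. If $q<2b$, then $J=\{b\}$, $q\ge2b-2$, and no vertex of $V_b$ was tested on the path. The admissible set obtained before the additional probes thus contains no vertex. Its items force a word and a coupon of $K_J$ into $H$, which leaves room for at most $d-2b$ other coupons. This proves the claim.

The number of probes is therefore at most $d-j-|K_J|$. This equals $m+4\le h$ if $|J|=1$, and $h$ if $|J|=2$. So all probes have numbers $r\ge0$.

After probe $r$, the following invariant holds: *if $T_J(x)$ contains a feature that was probed and given the value $0$, then $x$ is not $2^r$-near $P$.* For a feature that receives $0$ in this probe, this is the answering rule. For earlier features, note that a word added to $P$ was $2^r$-near the previous set. Any word that becomes $2^r$-near through it was thus $2^{r+1}$-near the previous set, which the invariant excludes.

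Now take $x\in H\cap F(J,P)$. The feature $\mathit{rep}(x)$ was probed and is not in $P$, so it received $0$. Yet $x$ is $1$-near $P$, contradicting the invariant. ∎

*Proof of Theorem 9.* By Lemmas 10, 13 and 14, the binary CI $E(\Omega)$ has a DT of depth at most $d$ exactly if the clique exists. Vectors have at most $\ell+h$ ones, and demands have size at most $(h+1)d+1$. Hence $\delta\le2(\ell+h)+(h+1)d+1\le d^2$.

Round $r$ in the definition of admissible sets offers at most $5h\,d^{\min(2^r,L)}$ choices. So each check has at most $(5h)^hd^{(\ell+3)L}$ admissible sets. Since $h=O(\log\log\nu)$, the CI can be built in time $\nu^{O(\log c)}$ for large $\nu$, with an absolute constant in the exponent.

For fixed $c$, we have $2^d=O(L)$, and thus $\delta^{o(2^d)}=\nu^{o(1)}$. An algorithm with running time $\delta^{o(2^d)}\|E\|^K$ would therefore solve the clique problem in time $\nu^{O(K\log c)}$ for every fixed $c$.

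Finally, take an instance of 3-COLOURING with $n$ vertices and split them into $c$ blocks of nearly equal size. Let $V_a$ be the set of proper colourings of block $a$, and join compatible colourings. Then $\nu\le c\,3^{\lceil n/c\rceil}$, and we obtain running time $2^{O(Kn(\log c)/c)}$. For sufficiently large $c$, this contradicts ETH. ∎

## 7 Conclusion

We have strengthened the depth part of the theorem of Eiben *et al.* [2023]. For fixed maximum difference, a lowest-depth DT can be learned in time $2^{\mathrm{poly}(d)}\|E\|^{1+o(1)}$ over arbitrary domains, although the tree may have $2^d$ leaves. Under ETH, the degree of the polynomial must be linear in $\delta$, and for unrestricted $\delta$ the optimal parameter dependence is $\delta^{\Theta(2^d)}$.

Our results do not improve the running time for DTS. Postponing a test may copy it into both subtrees, which preserves depth but not size. The main question left open is the leading constant of the degree, which Theorems 2 and 8 place between $1/4$ and $1/2$.
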